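# A short proof of the stability radius bounds for the multicriteria integer linear programming problem of finding extreme solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a multicriteria integer linear programming problem with a finite feasible set in which at least one solution is not extreme, that is, minimizes none of the criteria. Emelichev and Nikulin bounded the stability radius of the set of extreme solutions from below and above for arbitrary Hölder norms, with an additional upper bound for Boolean problems. We give a short proof of their theorem in full. The radius and its lower bound are both expressed through one system of inequalities, with a linear function on the right-hand side for the former and a multiple of a norm for the latter. The bounds follow by comparing right-hand sides. The same system shows that they are attainable.

**Keywords:** sensitivity analysis; multiple criteria; extreme solutions; stability radius; inverse optimization

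## 1. Introduction

The coefficients of a multicriteria discrete model are seldom known exactly, so one needs to know how much error its solutions can withstand. This question goes back to the notion of a well-posed problem (Hadamard, 1923). Qualitative studies ask whether a problem is stable (see, e.g., Lebedeva and Sergienko, 2008). Quantitative studies estimate the size of the harmless perturbations, known as the stability radius (see, e.g., Sotskov, Leontev and Gordeev, 1995; Emelichev and Podkopaev, 2010).

Emelichev and Nikulin (2018) studied this radius for the extreme solutions of a multicriteria integer linear programming (ILP) problem, a perturbation being harmless if it creates no new extreme solution. Their Theorem 1 gives a positive lower bound, an upper bound, and a second upper bound for Boolean problems. Other types of stability and more general optimality principles are treated in Bukhtoyarov and Emelichev (2019) and in Emelichev and Nikulin (2019, 2020).

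The original proof, which is the only proof of the whole theorem known to us, returns to the definition of the radius for each of the three bounds. It estimates an arbitrary small perturbing matrix for the first bound and constructs a matrix for the second. For the third it constructs another matrix, depending on two auxiliary parameters, and passes to a limit. We replace these three arguments by one observation: the radius and its lower bound are the optimal values of the same problem, posed over two different classes of functions. Each bound is then a comparison of two functions.

The theorem is due to Emelichev and Nikulin, and the elementary facts that we use already occur in their proof: Hölder's inequality, the cancellation of a row, and the sign vector of a Boolean solution. Finding the least change of costs that makes a given solution optimal is the problem of inverse optimization (Ahuja and Orlin, 2001; Bulut and Ralphs, 2021). Roland, De Smet and Figueira (2012) applied it to compute the stability radius of an efficient solution. In that field it is known that the zero cost vector is always admissible (Bodur, Chan and Zhu, 2020, Remark 1), and that multiples of sign vectors are optimal for Boolean problems with the Chebyshev norm (Bérczi, Mendoza-Cadena and Varga, 2023, Lemma 6). Adding a multiple of a norm to an objective is familiar from exact penalization (Clarke, 1983).

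The closest short argument known to us is that of Friedlander (2026, Lemmas 2.1, 2.2 and 2.4), who also uses the linearity of the $l_1$ distance from a Boolean point. It concerns one criterion, Boolean variables and a unique optimum, and we make none of these assumptions in proving the general bounds. No result of the works above is used in our proofs.

## 2. Problem formulation and basic definitions

Let $m\ge 1$, $n\ge 2$ and $N_m=\{1,\dots,m\}$. Let $X\subset\mathbf Z^n$ be a set of column vectors with $1<|X|<\infty$, and let $C\in\mathbf R^{m\times n}$ have rows $C_1,\dots,C_m$. The problem $Z^m(C)$ asks for the set of *extreme solutions*

$$E^m(C)=\{x\in X:\ \exists i\in N_m\ \ \forall y\in X\ \ (C_ix\le C_iy)\}.$$

We call the problem *non-trivial* if $E^m(C)\ne X$, and *Boolean* if $X\subseteq\{0,1\}^n$.

Fix $p,q\in[1,\infty]$, and define $p^*$ by $1/p+1/p^*=1$, where $1/\infty=0$. For a row $a$ and a column $z$, Hölder's inequality states that

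$$az\le\|a\|_p\|z\|_{p^*}.\tag{1}$$

A perturbing matrix $C'\in\mathbf R^{m\times n}$ is measured by the norm

$$\|C'\|_{pq}=\big\|(\|C'_1\|_p,\dots,\|C'_m\|_p)\big\|_q .$$

The *stability radius* $\rho^m(p,q)$ is the supremum of all $\varepsilon>0$ such that

$$E^m(C+C')\subseteq E^m(C)\quad\text{whenever}\quad\|C'\|_{pq}<\varepsilon ,$$

and it is $0$ if there is no such $\varepsilon$. In other words, it is the infimum of the norms of the matrices $C'$ that violate this inclusion.

## 3. Bounds on the stability radius

For a non-trivial problem, put

$$\phi^m(p)=\min_{i\in N_m}\ \min_{x\in X\setminus E^m(C)}\ \max_{y\in X\setminus\{x\}}\frac{C_i(x-y)}{\|x-y\|_{p^*}},\qquad \eta^m(p)=\min_{i\in N_m}\|C_i\|_p .$$

**Theorem 1** (Emelichev and Nikulin, 2018) *Let $m\ge1$ and $p,q\in[1,\infty]$. Every non-trivial problem $Z^m(C)$ satisfies*

$$0<\phi^m(p)\le\rho^m(p,q)\le\eta^m(p).$$

*If the problem is also Boolean, then*

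$$\rho^m(p,q)\le\min\{n^{1/p}\phi^m(\infty),\ \eta^m(p)\}.$$

**Proof** Call a function $g:\mathbf R^n\to\mathbf R$ *critical* if, for some $i\in N_m$ and some $x\in X\setminus E^m(C)$,

$$C_i(x-y)\le g(x-y)\qquad\text{for all }y\in X.\tag{2}$$

Regarding a row $a$ as the function $z\mapsto az$, we have

$$\phi^m(p)=\min\{t\in\mathbf R:\ t\|\cdot\|_{p^*}\text{ is critical}\},\tag{3}$$

$$\rho^m(p,q)=\inf\{\|a\|_p:\ a\text{ is critical}\}.\tag{4}$$

Indeed, (3) is the definition of $\phi^m(p)$ with the denominators cleared. As for (4), a matrix $C'$ creates a new extreme solution exactly when some $x\notin E^m(C)$ minimizes some $C_i+C'_i$, which is (2) with $g=-C'_i$. This condition involves only row $i$ of $C'$. The least norm of a matrix whose $i$-th row is $-a$ equals $\|a\|_p$, and is attained when the other rows vanish. This gives (4).

The four inequalities now follow.

(a) No function $g\le0$ is critical, since (2) would make $x$ a minimizer of $C_i$. Hence $\phi^m(p)>0$.

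(b) If $a$ is critical, then so is the function $\|a\|_p\|\cdot\|_{p^*}$, which dominates $a$ by (1). Hence $\phi^m(p)\le\rho^m(p,q)$.

(c) Every row $C_i$ is critical, since $g=C_i$ gives equality in (2) for any $x$. Hence $\rho^m(p,q)\le\eta^m(p)$.

(d) Let the problem be Boolean and put $t=\phi^m(\infty)$. By (3), the function $t\|\cdot\|_1$ satisfies (2) for some $i$ and $x$. For Boolean $y$ we have $t\|x-y\|_1=a(x-y)$, where $a_j=t(2x_j-1)=\pm t$. Hence $a$ is critical, and $\rho^m(p,q)\le\|a\|_p=n^{1/p}\phi^m(\infty)$. □

**Remark 1** Formula (4) shows that the radius does not depend on $q$. Steps (a)–(c) hold for any finite set $X\subset\mathbf R^n$. Step (d) needs only that each coordinate $x_j$ of a non-extreme solution be the largest or the smallest value of that coordinate on $X$. One takes $a_j=t$ in the first case and $a_j=-t$ otherwise.

## 4. Bound attainability

This section is not needed for Theorem 1. We show that (2)–(4) also give the attainability results of Emelichev and Nikulin (2018). Two corollaries describe cases in which the lower bound is exact.

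**Corollary 1** *If $E^m(C)=\{x^0\}$, then for all $p,q\in[1,\infty]$*

$$\rho^m(p,q)=\phi^m(p)=\min_{i\in N_m}\ \min_{x\in X\setminus\{x^0\}}\frac{C_i(x-x^0)}{\|x-x^0\|_{p^*}}.\tag{5}$$

**Proof** Let the right-hand side equal $\theta$ and be attained at $i$ and $x$. Since $x^0$ is the only minimizer of each row, $\theta>0$. Taking $y=x^0$ in the definition of $\phi^m(p)$ gives $\theta\le\phi^m(p)$.

Choose a row $a$ with $\|a\|_p=\theta$ for which (1) is an equality at $z=x-x^0$. Then $C_i-a$ takes equal values at $x$ and $x^0$, so it has a minimizer on $X$ other than $x^0$. Thus $a$ is critical and $\rho^m(p,q)\le\theta$. Theorem 1 completes the proof. □

In formula (9) of Emelichev and Nikulin (2018), the inner minimum of (5) is printed as a maximum. The minimum is the correct operator. For $X=\{(0,0)^T,(1,0)^T,(0,1)^T\}$ and $C=(1,2)$ the maximum equals $2$, while the perturbation $(-1,0)$, of norm $1$, already creates a new optimal solution.

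Setting $p=\infty$ in Theorem 1 gives the second case.

**Corollary 2** *Every non-trivial Boolean problem satisfies $\rho^m(\infty,q)=\phi^m(\infty)$ for all $q\in[1,\infty]$.*

We turn to the upper bounds. For $m=1$, the next two examples come from Theorem 2 and Example 1 of Emelichev and Nikulin (2018).

**Example 1** Let $X$ consist of $\mathbf 0$ and the unit vectors $e^1,\dots,e^n$, and let every entry of $C$ be $-\alpha$, where $\alpha>0$. The only non-extreme solution is $\mathbf 0$, and (2) requires $g(-e^j)\ge\alpha$ for all $j$. For $g=t\|\cdot\|_{p^*}$ this means $t\ge\alpha$, and for $g=a$ it means $a_j\le-\alpha$ for all $j$. Therefore $\phi^m(p)=\alpha$ for every $p$, and

$$\rho^m(p,q)=n^{1/p}\alpha=n^{1/p}\phi^m(\infty)=\eta^m(p).$$

Both upper bounds are attained for all $m$, $p$ and $q$.

**Example 2** Let $X=\{\mathbf 0,(1,\dots,1)^T\}$, and let every entry of $C$ be $1$. Then $\phi^m(p)=n/n^{1/p^*}=n^{1/p}=\eta^m(p)$ and $\phi^m(\infty)=1$. All three bounds coincide with the radius.

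The last example shows that the Boolean bound can fail for general integer problems.

**Example 3** Let $X=\{(0,0)^T,(1,k)^T,(1,-k)^T\}$ with an integer $k\ge2$, and let $C=(-1,0)$. The only non-extreme solution is the origin, and (2) requires $g((-1,\pm k)^T)\ge1$. Hence $\phi^1(\infty)=1/(k+1)$. For $g=a$, adding the two inequalities gives $a_1\le-1$. Consequently,

$$\rho^1(p,q)=\eta^1(p)=1>2^{1/p}\phi^1(\infty).$$

## 5. Conclusion

For a non-trivial problem with a finite feasible set, the stability radius and its lower bound are both determined by system (2). The lower bound holds because a linear function is dominated by a multiple of the conjugate norm. The general upper bound holds because each criterion satisfies the system itself. The Boolean upper bound holds because the $l_1$ distance from a vertex of the cube is affine on the cube.

Formula (4) also expresses the exact radius as the least of the optimal values of $m\,|X\setminus E^m(C)|$ convex programs, which reduce to linear programs for $p\in\{1,\infty\}$. Their number and size may be exponential in $n$, so no efficient algorithm is claimed. The derivation of (4) relies on the fact that a single criterion certifies a solution as extreme, and it does not carry over unchanged to Pareto optimality.

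## References

AHUJA, R. and ORLIN, J. (2001) Inverse optimization. *Operations Research*, **49** (5), 771–783.

BÉRCZI, K., MENDOZA-CADENA, L. M. and VARGA, K. (2023) Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411.

BODUR, M., CHAN, T. and ZHU, I. (2020) Inverse mixed integer optimization: polyhedral insights and trust region methods. arXiv:2008.00301.

BUKHTOYAROV, S. and EMELICHEV, V. (2019) Stability aspects of multicriteria integer linear programming problems. *Journal of Applied and Industrial Mathematics*, **13** (1), 22–29.

BULUT, A. and RALPHS, T. (2021) On the complexity of inverse mixed integer linear optimization. arXiv:2104.09002.

CLARKE, F. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

EMELICHEV, V. and NIKULIN, Y. (2018) Post-optimal analysis for multicriteria integer linear programming problem of finding extreme solutions. *Control and Cybernetics*, **47** (3).

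EMELICHEV, V. and NIKULIN, Y. (2019) On a quasistability radius for multicriteria integer linear programming problem of finding extremum solutions. *Cybernetics and Systems Analysis*, **55** (6), 949–957.

EMELICHEV, V. and NIKULIN, Y. (2020) Post-optimal analysis for multicriteria integer linear programming problem with parametric optimality. *Control and Cybernetics*, **49** (2), 163–179.

EMELICHEV, V. and PODKOPAEV, D. (2010) Quantitative stability analysis for vector problems of 0-1 programming. *Discrete Optimization*, **7** (1-2), 48–63.

FRIEDLANDER, M. (2026) Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

HADAMARD, J. (1923) *Lectures on Cauchy's Problem in Linear Partial Differential Equations.* Yale University Press, New Haven.

LEBEDEVA, T. and SERGIENKO, T. (2008) Different types of stability of vector integer optimization problem: general approach. *Cybernetics and Systems Analysis*, **44** (3), 429–433.

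ROLAND, J., DE SMET, Y. and FIGUEIRA, J. (2012) On the calculation of stability radius for multi-objective combinatorial optimization problems by inverse optimization. *4OR*, **10** (4), 379–389.

SOTSKOV, Y., LEONTEV, V. and GORDEEV, E. (1995) Some concepts of stability analysis in combinatorial optimization. *Discrete Applied Mathematics*, **58** (2), 169–190.
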